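# A sharp condition for bounded calibrations in non-convex variational problems with linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bouchitté–Fragalà dual of the Dirichlet problem for $\int_\Omega f(u,\nabla u)\,dx$, with $\Omega\subset\mathbb R^N$. The l.s.c. integrand $f(t,z)$ is convex in $z$, left-continuous in $t$, and at bounded distance from a continuous recession function $\Phi_t(z)$ comparable to $|z|$. If the Wulff shapes of the $\Phi_t$ are homothetic, a bounded calibration exists for every Lipschitz domain and every bounded datum. In every other case, after adding a step potential, there are a Lipschitz domain and a two-valued datum with no calibration in $L^q$ for any $q>1$. Moreover, the duality gap left by fields of size $R$ can decay arbitrarily slowly. For $N\ge3$ and elliptic $C^2$ recession functions, non-existence for $q>2$ occurs with a constant datum on a $C^1$ perturbation of a ball. An example in $\mathbb R^8$, with smooth domain and datum, forces blow-up in the interior.

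## 1. Introduction

This note concerns the solvability of the dual of the problem

$$\mathcal I:=\inf\Big\{F(u):=\int_\Omega f(u,\nabla u)\,dx\ :\ u\in W^{1,1}(\Omega),\ u=u_0\text{ on }\partial\Omega\Big\},\tag{1}$$

where $f(t,z)$ is convex and of linear growth in $z$, but not convex in $t$. Bouchitté and Fragalà [3,4] identified $\mathcal I$ with the supremum of a flux over bounded divergence-free fields $\sigma=(\sigma^x,\sigma^t)$ on $\Omega\times\mathbb R$ such that $\sigma^t\ge f_z^*(t,\sigma^x)$. For the underlying lifting, see also [1,12]. An optimal field, called a calibration, certifies global minimality.

The existence of calibrations is the main question left open in [3], where the difficulty is traced to the lack of an upper bound on $\sigma^t$. For non-convex problems with $N>1$, [3, Theorem 3.2] gives existence when $f=\varphi(z)+g(t)$, where $\varphi$ has linear growth, $\varphi^*$ is bounded on its domain, and $g$ is bounded, l.s.c. and nondecreasing. The theory is developed further in [5,6], and [6] constructs explicit calibrations for integrands of this separated form.

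We know of no earlier example of non-existence under linear growth. In this regime the constraint already bounds $\sigma^x$, so large gradients of minimizers are not in themselves an obstruction.

We determine how far the separated structure can be relaxed. Two models to keep in mind are:

– the *free-boundary problem* with integrand
$$\sqrt{1+A(t)z\cdot z}+\lambda\mathbf 1_{(a,+\infty)}(t),$$
where the symmetric matrices $A(t)$ are continuous, bounded and uniformly positive (the case $A=\mathrm{Id}$ is treated in [3]);

– the *least gradient problem* with integrand $\Phi_t(z)$, where the uniformly equivalent norms $\Phi_t$ vary continuously with the level $t$.

In the first model, bounded calibrations exist for all Lipschitz domains, bounded data and parameters $a$ and $\lambda\ge0$ if and only if the $A(t)$ are proportional. In the second, they exist for all such domains and data if and only if the norms are proportional. Both facts follow from the homothety criterion of Theorem 2.1, whose negative part requires no differentiability of $f$. Theorems 3.3 and 3.4 show that, in higher dimension, non-existence also occurs with constant or smooth data.

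The obstruction comes from the fact that the superlevel sets of a function are nested. When different levels measure perimeter differently, a higher level may prefer a larger set than a lower one. The component $\sigma^t$ is the pressure that keeps them in order, and a conflict at scale $\varepsilon$ requires a pressure of order $1/\varepsilon$. Section 2 states the criterion and proves its positive part, by rearrangement as suggested in [3]. Section 3 turns the obstruction into a lower bound and contains the three constructions.

## 2. The homothety criterion

Throughout, $\Omega$ is a bounded Lipschitz domain with outer unit normal $\nu$, and $u_0\in L^\infty(\partial\Omega)$. Boundary integrals are taken with respect to Hausdorff measure. We assume that

$$f\text{ is l.s.c., convex in }z\text{ and left-continuous in }t;\tag{2}$$

$$\Phi_t(z)\le f(t,z)\le\Phi_t(z)+L,\qquad \alpha|z|\le\Phi_t(z)\le\beta|z|.\tag{3}$$

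Here $L\ge0$, $\alpha,\beta>0$, and $\Phi$ is continuous in $(t,z)$, convex and positively one-homogeneous in $z$. Up to an additive constant, the integrands of [3, Theorem 3.2] satisfy (2)–(3) with $\Phi$ independent of $t$.

The domain of the conjugate $f_z^*(t,\cdot)$ is the Wulff shape
$$W_t:=\{q\in\mathbb R^N: q\cdot z\le\Phi_t(z)\ \ \forall z\}.$$
We call the $W_t$ *homothetic* if $W_t=k(t)W_0+p(t)$, with $k(t)>0$ and $p(t)\in\mathbb R^N$. This always holds for $N=1$.

A field $\sigma$ is *admissible* if it is integrable on $\Omega\times J$ for every bounded interval $J$, and
$$\operatorname{div}\sigma=0\ \text{ in }\Omega\times\mathbb R,\qquad \sigma^t\ge f_z^*(t,\sigma^x)\ \text{ a.e.}$$
In particular $\sigma^x\in W_t$ and $\sigma^t\ge-L$. For $E\subset\Omega$ we write $m_E(t):=\int_E\sigma^t(x,t)\,dx$.

By Lemma 2.2 below, $\sigma$ has a bounded normal trace $\tau$ on $\partial\Omega\times\mathbb R$, the function $m_\Omega$ is Lipschitz, and the flux

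$$\mathcal F(\sigma):=-m_\Omega(c)+\int_{\partial\Omega}\int_c^{u_0(x)}\tau\,dt\tag{4}$$

is independent of $c\in\mathbb R$ and at most $\mathcal I$. A *calibration* is an admissible field with $\mathcal F(\sigma)=\mathcal I$.

The dual problem of [3] maximizes $\mathcal F$ over bounded admissible fields. Its value is $\mathcal I$ by [3, Theorem 2.1], so its solutions are the bounded calibrations. Our proofs do not use that theorem.

Given levels $a<b$ and $\lambda\ge0$, we set
$$f_\lambda:=f+\lambda\mathbf 1_{(a,+\infty)}(t).$$
This integrand satisfies (2)–(3) with $L+\lambda$ in place of $L$. For a field admissible for $f_\lambda$, and with $\mathcal I$ computed for $f_\lambda$, we define
$$\mathcal E_R(\sigma;D):=\mathcal I-\mathcal F(\sigma)+\int_{D\times(a,b)}(\sigma^t-R)_+\,dx\,dt .$$
Observe that, for $q>1$,

$$\sigma\text{ a calibration},\ \ \sigma^t\in L^q(D\times(a,b))\quad\Longrightarrow\quad \mathcal E_R(\sigma;D)=o(R^{1-q})\ \text{ as }R\to\infty.\tag{5}$$

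**Theorem 2.1.** *Assume (2)–(3).*

(i) *If the $W_t$ are homothetic, then for every $\Omega$ and $u_0$ there is a calibration with $|\sigma^x|\le\beta$ and $|\sigma^t|\le L$.*

(ii) *If they are not, let $\omega(R)$ be any positive function decreasing to $0$ as $R\to\infty$. There are levels $a<b$, a bounded Lipschitz domain $\Omega$ and a datum $u_0:\partial\Omega\to\{a,b\}$ with the following property. For each $\lambda\ge L$ there is $R_0$ such that every field admissible for $f_\lambda$ satisfies*

$$\mathcal E_R(\sigma;\Omega)\ge\omega(R)\qquad\forall R\ge R_0.\tag{6}$$

*In particular, for $\omega(R)=1/\log(2+R)$, no calibration belongs to $L^q(\Omega\times(a,b))$ for any $q>1$.*

**Remark 1.** Part (i) also applies to $f_\lambda$. Homothety is therefore necessary and sufficient for all the problems with integrands $f_\lambda$ to have bounded calibrations. If $f=\Phi$, one may take $\lambda=0$ in (ii), so no potential is needed.

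**Remark 2.** By (4) and the lower bound on $\sigma^t$, maximizing sequences are always bounded in $L^1(\Omega\times(a,b))$. By (6), it can happen that none is bounded in any $L^q$ with $q>1$. Thus the lack of control noted in [3, Remark 2] cannot be remedied by any such estimate.

**Remark 3.** In (ii), for $R\ge R_0$, every admissible field with $\sigma^t\le R$ has flux at most $\mathcal I-\omega(R)$. Hence no general convergence rate holds for the dual problem restricted to fields of size $R$.

We use the coarea formula, Reshetnyak's continuity theorem and the continuity of traces under strict convergence in $BV$ (see [2]). We also use Gagliardo's theorem [8] in the following form. Every $g\in L^1(\partial\Omega)$ is the trace of some $w\in W^{1,1}(\Omega)$ with $\|\nabla w\|_1\le C_\Omega\|g\|_1$, and $w$ may be supported in an arbitrarily thin boundary layer.

Let $\mathcal V$ be the class of functions that belong to $W^{1,1}(\Omega\times J)$ for all bounded $J$, equal $1$ for $t\ll0$, and vanish for $t\gg0$.

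**Lemma 2.2.** *Let $\sigma$ be admissible. There is a function $\tau$ on $\partial\Omega\times\mathbb R$ with $-\Phi_t(-\nu)\le\tau\le\Phi_t(\nu)$ such that*

$$\int_{\Omega\times\mathbb R}\sigma\cdot Dv=\int_{\partial\Omega\times\mathbb R}\tau v\tag{7}$$

*whenever $v\in W^{1,1}(\Omega\times\mathbb R)$ vanishes for large $|t|$ and either $\partial_tv$ or $\sigma$ is bounded. The flux (4) is well defined and, under the same boundedness condition,*

$$\int_{\Omega\times\mathbb R}\sigma\cdot Dv=\mathcal F(\sigma)+\int_{\partial\Omega\times\mathbb R}\tau\,(v-\mathbf 1_{\{t<u_0\}})\qquad(v\in\mathcal V).\tag{8}$$

*Moreover $\mathcal F(\sigma)\le\mathcal I$.*

**Proof.** Choose $\zeta_j\in C_c^\infty(\Omega;[0,1])$ converging strictly to $\mathbf 1_\Omega$ in $BV(\mathbb R^N)$. For $v$ smooth up to the boundary, testing with $\zeta_jv$ gives
$$\int\sigma\cdot Dv=-\lim_j\int v\,\sigma^x\cdot\nabla\zeta_j .$$
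By Reshetnyak's theorem, the modulus of this quantity is at most $\beta\int_{\partial\Omega\times\mathbb R}|v|$. For $v\ge0$, it lies between the boundary integrals $-\int v\,\Phi_t(-\nu)$ and $\int v\,\Phi_t(\nu)$. This defines $\tau$ and gives its bounds.

A general $v$ is extended in $x$ by reflection and mollified. Its gradient then converges in $L^1$, and $\partial_tv$ stays uniformly bounded if it was bounded. This proves (7).

Taking $v=\chi(t)$ gives $m_\Omega'=-\int_{\partial\Omega}\tau$, so (4) makes sense and is independent of $c$. To obtain (8), apply (7) to $v-\chi(t)$ and let $\chi\to\mathbf 1_{\{t<c\}}$.

Finally, let $u$ be a bounded competitor in (1), and put $v_\varepsilon=\min\{1,(u-t)_+/\varepsilon\}$. Fenchel's inequality yields
$$\int\sigma\cdot Dv_\varepsilon\le\int_\Omega\frac1\varepsilon\int_{u-\varepsilon}^{u}f(t,\nabla u)\,dt\,dx .$$
By (8) and left-continuity, $\mathcal F(\sigma)\le F(u)$. Unbounded competitors are handled by truncation. □

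**Proof of Theorem 2.1 (i).** *Step 1. Reduction to a fixed Wulff shape.* We have $\Phi_t(z)=k(t)\Phi_0(z)+p(t)\cdot z$, where $k$, $1/k$ and $p$ are continuous and bounded. Let $\Theta(t)=\int_0^tk$, and define $\tilde f$ by
$$\tilde f(\Theta(t),k(t)z)=f(t,z)-p(t)\cdot z .$$
Then $\tilde f$ satisfies (2), and $\Phi_0\le\tilde f\le\Phi_0+L$. If $\tilde\sigma$ is admissible for $\tilde f$, then
$$\sigma(x,t)=\big(k(t)\tilde\sigma^x(x,\Theta(t))+p(t),\ \tilde\sigma^t(x,\Theta(t))\big)$$
is admissible for $f$.

Passing from $(\tilde f,\Theta(u_0))$ to $(f,u_0)$ adds the same constant $\int_{\partial\Omega}\nu\cdot\int_0^{u_0}p\,dt$ to energies and to fluxes. We may therefore assume $\Phi_t=\Phi_0$ for all $t$.

*Step 2. Rearrangement.* Let $h(t,\cdot)$ be the support function of the compact convex set
$$C_L(t):=\{q: f_z^*(t,q^x)\le q^t\le L\},$$
which contains $0$. Then $0\le h(t,\xi)\le C|\xi|$, and
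$$h(t,(z,-1))=f(t,z),\qquad h(t,(z,1))=\Phi_0(z)+L .$$
We claim that

$$\mathcal I\le\int_{\Omega\times\mathbb R}h(t,Dv)+\beta C_\Omega\int_{\partial\Omega\times\mathbb R}|v-\mathbf 1_{\{t<u_0\}}|\qquad\forall v\in\mathcal V.\tag{9}$$

The argument counts crossings, as is classical for monotone rearrangements (*cf.* [10,11]).

We work on $\Omega\times(-M,M)$ with $M$ large. By density, we may take $v$ continuous and piecewise affine on a box containing this cylinder, with $v(\cdot,-M)\ge1$ and $v(\cdot,M)\le0$. After subtracting a small generic positive multiple of $t$, we also have $\partial_tv\neq0$ on each simplex.

For $0<s<1$, the function
$$u_s(x):=-M+|\{t\in(-M,M):v(x,t)>s\}|$$
is continuous and piecewise affine. For a.e. $s$, near a.e. $x$, the set $\{v=s\}$ consists of affine graphs $t_1<\dots<t_{2n+1}$, and $u_s=\sum_j(-1)^{j+1}t_j$. Consider
$$\Sigma_s(x):=\sum_jh\big(t_j,(-1)^{j+1}(\nabla t_j,-1)\big).$$
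If $n=0$, then $\Sigma_s=f(u_s,\nabla u_s)$. If $n\ge1$, subadditivity of $\Phi_0$ gives
$$\Sigma_s\ge\Phi_0(\nabla u_s)+nL\ge f(u_s,\nabla u_s).$$
Changing variables on vertical lines, and using $h\ge0$, we get
$$\int h(t,Dv)\ge\int_0^1\!\!\int_\Omega\Sigma_s\,dx\,ds\ge\int_0^1F(u_s)\,ds.$$

Correcting the trace in a thin layer shows that $\mathcal I\le F(u_s)+\beta C_\Omega\|u_s-u_0\|_{L^1(\partial\Omega)}$. The integral of this norm over $s\in(0,1)$ is at most the boundary integral in (9). The claim follows.

*Step 3. Conclusion.* On $L^1(\Omega\times\mathbb R;\mathbb R^{N+1})$, the functional
$$H(\xi):=\inf\Big\{\int h(t,\xi+D\varphi):\varphi\in C_c^\infty(\Omega\times\mathbb R)\Big\}$$
is sublinear, with $0\le H(\xi)\le C\|\xi\|_1$. By Gagliardo's theorem, some $v_0\in\mathcal V$ has lateral trace $\mathbf 1_{\{t<u_0\}}$. By (9), $H(Dv_0)\ge\mathcal I$.

The Hahn–Banach theorem provides $\sigma\in L^\infty$ with $\int\sigma\cdot\xi\le H(\xi)$ for all $\xi$, and with equality at $Dv_0$. Since $H(\xi)\le\int h(t,\xi)$, we have $\sigma\in C_L(t)$ a.e. Since $H(\pm D\varphi)=0$, we have $\operatorname{div}\sigma=0$. Finally, (8) gives $\mathcal F(\sigma)=H(Dv_0)\ge\mathcal I$. □

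## 3. Lower bounds for the vertical component

Assume $a\le u_0\le b$, and put $\Gamma_t=\{u_0>t\}$. The cost of a set $E\subset\Omega$ of finite perimeter, used as a superlevel set at height $t$, is
$$P_t(E):=\int_\Omega\Phi_t(D\mathbf 1_E)+\int_{\partial\Omega}\Phi_t\big((\mathbf 1_{\Gamma_t}-\mathbf 1_E)\nu\big).$$
On $\partial\Omega$, the symbol $\mathbf 1_E$ denotes the trace. For a competitor $u$ in (1), the coarea formula reads

$$\int_a^bP_t(\{u>t\})\,dt=\int_{\{a<u<b\}}\Phi_u(\nabla u)\,dx.\tag{10}$$

The next result applies when $E$ is optimal among nested families, although the top levels would gain by enlarging it.

**Proposition 3.1.** *Let $E,D\subset\Omega$ be disjoint sets of finite perimeter. Let $\lambda_0\ge0$, $\gamma>0$ and $0<\theta\le\min\{1,(b-a)/2\}$. Assume that*

$$\int_a^b\big[P_t(\{u>t\})-P_t(E)\big]dt\ge-\lambda_0|\{u>a\}|\quad\text{for every competitor }u,\tag{11}$$

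$$P_t(E)-P_t(E\cup D)\ge\gamma\quad\text{for }b-2\theta<t<b.\tag{12}$$

*Assume also that either $E=\emptyset$ and $\lambda\ge L+\lambda_0$, or $L=\lambda=\lambda_0=0$. Then every field admissible for $f_\lambda$ satisfies*

$$\mathcal E_R(\sigma;D)\ge\theta\big(\theta\gamma-(R+L+\lambda)|D|\big)\qquad\forall R\ge0.\tag{13}$$

**Proof.** Let $U\subset\Omega$ have finite perimeter. Apply (7) to $\chi(t)w_j(x)$, where the $w_j$ are smooth, take values in $[0,1]$ and converge strictly to $\mathbf 1_U$. We find that $m_U$ is Lipschitz and
$$m_U'(t)\le\int_\Omega\Phi_t(D\mathbf 1_U)-\int_{\partial\Omega}\tau\mathbf 1_U .$$
By the bounds on $\tau$,
$$S_U(t):=P_t(U)-m_U'(t)-\int_{\Gamma_t}\tau\ \ge0\quad\text{for a.e. }t.$$
Taking $c=a$ in (4), we obtain
$$\mathcal F(\sigma)+\int_a^bS_E\,dt=\int_a^bP_t(E)\,dt-m_{\Omega\setminus E}(a)-m_E(b).$$

We check that the right-hand side is at most $\mathcal I$. If $L=\lambda=\lambda_0=0$, this follows from (10), (11) and $\sigma^t\ge0$. In the other case, let $F_\lambda$ be the energy associated with $f_\lambda$. Since $f(a,0)\le L$, every competitor satisfies
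$$F_\lambda(u)-F_\lambda(\min\{u,a\})\ge\int_{\{u>a\}}\big(\Phi_u(\nabla u)+\lambda_0\big)\,dx\ge\int_a^bP_t(\emptyset)\,dt.$$
Lemma 2.2, applied with the constant datum $a$, gives $F_\lambda(\min\{u,a\})\ge-m_\Omega(a)$, which completes the check.

Thus $\int_a^bS_E\le\mathcal I-\mathcal F(\sigma)$. The inequality $S_{E\cup D}\ge0$ reads
$$m_D'\le P_t(E\cup D)-P_t(E)+S_E .$$
Also $m_D(b)\ge-(L+\lambda)|D|$. Hence, for $b-2\theta<s<b-\theta$,
$$m_D(s)+\mathcal I-\mathcal F(\sigma)\ge\theta\gamma-(L+\lambda)|D|.$$
Subtracting $R|D|$ and integrating in $s$ gives (13). □

Two elementary observations are used below. First, a linear change of the variable $x$ preserves our hypotheses and the values of $\sigma^t$, and multiplies $\mathcal E_R$ by a constant.

Second, let $\delta$ be continuous with $\delta(a)>0>\delta(t_1)$ for some $t_1>a$. Then there is $b>a$ with

$$\delta(b)<0,\qquad\int_a^s\delta(t)\,dt>0\quad\forall s\in(a,b].\tag{14}$$

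Indeed, one takes $b$ in $\{t>a:\delta(t)<0\}$, close to the infimum of this set.

### 3.1. Two-valued data: proof of Theorem 2.1 (ii)

We look for a trapezoid in which two levels disagree about which pair of opposite sides is cheaper. Such comparisons are familiar in planar least gradient problems, and Górny [9] used their dependence on the norm to study trace spaces.

Put $\Psi_t(z)=\Phi_t(z)+\Phi_t(-z)$. For linearly independent $p,q$, set
$$r_t(p,q):=\frac{\Phi_t(p)+\Phi_t(q)-\Phi_t(p+q)}{\Psi_t(p+q)}\ge0 .$$

**Lemma 3.2.** *If $W_a$ and $W_{t_1}$ are not homothetic, there are linearly independent $p,q$ with $r_a(p,q)<r_{t_1}(p,q)$.*

**Proof.** Suppose that $r_{t_1}\le r_a$ everywhere. For independent $z,e$, take $p=nz+e/2$ and $q=-nz+e/2$. Dividing by $n$ and letting $n\to\infty$ gives
$$\Psi_{t_1}(z)/\Psi_{t_1}(e)\le\Psi_a(z)/\Psi_a(e).$$
Exchanging $z$ and $e$, we see that $\Psi_{t_1}=k\Psi_a$ for a constant $k>0$.

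Therefore $\Delta=\Phi_{t_1}-k\Phi_a$ is odd, and our assumption becomes $\Delta(p)+\Delta(q)\le\Delta(p+q)$. Replacing $(p,q)$ by $(-p,-q)$ gives equality. Being continuous, $\Delta$ is linear, so the two shapes are homothetic. □

*Step 1. The planar cell.* Fix $a<t_1$ with non-homothetic shapes, and take $p,q$ from the lemma. After a linear change of variables, $p=e_1+e_2$ and $q=-e_1+e_2$. Choose $\ell$ with $r_a(p,q)<\ell<r_{t_1}(p,q)$, and let
$$Q=\{(x_1,x_2):0<x_2<1,\ |x_1|<\ell+1-x_2\}.$$

For a Lipschitz set $A$ with a marked boundary part $\Gamma$, and for $0\le w\in BV(A)$, write
$$G_t(w;A):=\int_A\Phi_t(Dw)+\int_{\partial A\setminus\Gamma}w\,\Phi_t(-\nu_A)-\int_\Gamma w\,\Phi_t(\nu_A).$$
In $Q$ we mark the two slanted sides, and we restrict $\Phi_t$ to the plane of $e_1,e_2$. Then
$$\delta(t):=G_t(1;Q)=2\Psi_t(e_2)\big(\ell-r_t(p,q)\big).$$
Choose $b$ as in (14), and a small $\theta$ such that $\delta<0$ on $[b-2\theta,b]$. We claim that

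$$\int_a^bG_t(w_t;Q)\,dt\ge0\tag{15}$$

for every bounded family $w_t\ge0$ that is nonincreasing in $t$ and has $\int_a^b\|w_t\|_{BV}\,dt<\infty$.

For $0\le w\in C^\infty(\overline Q)$, let $\kappa(w)$ be the supremum, over paths in $\overline Q$ joining the two slanted sides, of the minimum of $w$ along the path. For a.e. $s>0$, the sets $\{w>s\}$ and $\{w<s\}$ have finitely many components, with piecewise smooth boundaries. There are two cases.

– If $s>\kappa(w)$, each component $Z$ of $\{w>s\}$ meets at most one slanted side. From $\int_{\partial Z}\nu_Z=0$ and Jensen's inequality,
$$\int_{\partial Z\cap\Gamma}\Phi_t(\nu_Z)\le\int_{\partial Z\setminus\Gamma}\Phi_t(-\nu_Z).$$
Summing over $Z$ gives $G_t(\mathbf 1_{\{w>s\}};Q)\ge0$.

– If $s<\kappa(w)$, a path in $\{w>s\}$ joins the slanted sides. Hence each component $Z$ of $\{w<s\}$ meets at most one horizontal side. With $\Gamma'=\partial Q\setminus\Gamma$, the same argument gives
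$$G_t(\mathbf 1_{\{w>s\}};Q)-\delta(t)=\sum_Z\Big[\int_{\partial Z\setminus\Gamma'}\Phi_t(\nu_Z)-\int_{\partial Z\cap\Gamma'}\Phi_t(-\nu_Z)\Big]\ge0.$$

Integrating in $s$, we get $G_t(w;Q)\ge\delta(t)\kappa(w)$. For a family of smooth functions, $\kappa(w_t)$ is nonnegative and nonincreasing, so (14) implies (15).

For a general family, apply to all $w_t$ the same dilation about an interior point, followed by the same mollification. This preserves their order and gives strict convergence in $BV(Q)$. Dominated convergence in $t$ then proves (15).

*Step 2. The cell in dimension $N$.* Write $x=(x_1,x_2,y)$ with $y\in\mathbb R^{N-2}$, and set
$$T=\{x:(x_1,x_2)\in Q,\ |y|_\infty<\Lambda+1-x_2\}.$$
For $N=2$, take $T=Q$. Mark the two faces lying over the slanted sides of $Q$. For $N\geq 3$,
$$G_t(1;T)=(2\Lambda)^{N-2}\delta(t)+O(\Lambda^{N-3}).$$
Thus, in every dimension, we can fix $\Lambda$ and $\gamma_0>0$ such that

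$$G_t(1;T)\le-\gamma_0\quad\text{for }t\in[b-2\theta,b].\tag{16}$$

Given $0\le w\in BV(T)$, extend it by zero to $Q\times\mathbb R^{N-2}$, and put $\bar w=\int w\,dy$. The projection of the measure $Dw$ onto $Q$ is $(D\bar w,0)$. Jensen's inequality therefore gives

$$G_t(w;T)\ge G_t(\bar w;Q).\tag{17}$$

*Step 3. The domain.* Take a unit cube in $\{x_2<0\}$ with a face on $\{x_2=0\}$. In a compact part of the interior of that face, choose disjoint closed $(N-1)$-dimensional cubes $K_k$ of side $l_k$, for $k\ge1$.

On $K_k$, stand $n_k^{N-1}$ translated copies of $(c_0l_k/n_k)T$ with disjoint closures. Here $c_0$ is a small fixed constant, and the integers $n_k$ are chosen below. Let $D_k$ be the union of these copies.

Let $\Omega$ be the union of the cube, all these teeth and their open bases. Its top is the graph of a $1$-Lipschitz function, so $\Omega$ is a Lipschitz domain. Let $\Gamma$ be the union of the marked faces. Set $u_0=b$ on $\Gamma$ and $u_0=a$ elsewhere.

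For $a<t<b$ we have $P_t(U)-P_t(\emptyset)=G_t(\mathbf 1_U;\Omega)$. Extend $w=\mathbf 1_U$ by zero, and let $w^+$ be its upper trace on $\{x_2=0\}$. Since $Dw(\{x_2\le0\})=e_2\int w^+$,
$$\int_{\{x_2\le0\}}\Phi_t(Dw)\ge\Phi_t(e_2)\int w^+ .$$
The right-hand side is the sum of the base terms of all the teeth. Consequently
$$G_t(w;\Omega)\ge\sum_{\text{teeth }T'}G_t(w;T').$$
Apply this to $U=\{u>t\}$, and use (17) and (15) in each rescaled tooth. We obtain (11) with $E=\emptyset$ and $\lambda_0=0$.

By (16), the set $D_k$ satisfies (12) with $\gamma_k=\gamma_0(c_0l_k)^{N-1}$. This number is independent of $n_k$, whereas $|D_k|\to0$ as $n_k\to\infty$.

Choose first $R_k\uparrow\infty$ with $\omega(R_k)\le\theta^2\gamma_k/2$, and then $n_k$ with $4R_{k+1}|D_k|\le\theta\gamma_k$. If $R_k\le R\le R_{k+1}$ and $R\ge L+\lambda$, Proposition 3.1 gives
$$\mathcal E_R(\sigma;\Omega)\ge\mathcal E_R(\sigma;D_k)\ge\theta^2\gamma_k/2\ge\omega(R).$$
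This is (6). The last assertion of the theorem follows from (5). □

### 3.2. Constant data

For elliptic integrands in dimension at least three, non-existence requires neither corners nor an oscillating datum.

**Theorem 3.3.** *Let $N\ge3$, and assume (2)–(3). Suppose that $\Phi_t\in C^2(\mathbb R^N\setminus\{0\})$, with derivatives jointly continuous in $(t,z)$, and that $D^2\Phi_t(z)$ is positive definite on $z^\perp$. Suppose that the $W_t$ are not homothetic.*

*Then there are $a<b$ and a $C^1$ domain $\Omega$, arbitrarily $C^1$-close to a ball, with the following property. For $u_0\equiv b$ and all large $\lambda$, no calibration for $f_\lambda$ belongs to $L^q(\Omega\times(a,b))$ for any $q>2$.*

**Proof.** *Step 1. A saddle on which two levels disagree.* Fix $a<t_1$ with non-homothetic shapes. Suppose that $D^2\Phi_{t_1}(z)=k(z)D^2\Phi_a(z)$ for all $z\ne0$.

Restrict both functions to an affine hyperplane missing the origin. There the gradient of $\Phi_a$ is a local $C^1$ diffeomorphism. Composing its inverse with the gradient of $\Phi_{t_1}$ gives a map whose differential is $k\,\mathrm{Id}$. Locally, the $i$-th component of this map depends only on the $i$-th variable. Since $N-1\ge2$, the function $k$ is locally constant, hence constant. Then $\Phi_{t_1}-k\Phi_a$ is linear, a contradiction.

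So at some $z$ the two Hessians are not proportional on $z^\perp$. Diagonalize them simultaneously there and rescale the axes. After this linear change of variables we may assume $z=-e_N$ and
$$\delta(a,-e_N)>0>\delta(t_1,-e_N),$$
where
$$\delta(t,z):=-D^2\Phi_t(z):S,\qquad S:=e_2\otimes e_2-e_1\otimes e_1 .$$

Choose $b$ as in (14). The averages of $\delta(\cdot,-e_N)$ over $(a,s)$, for $a<s\le b$, have a positive lower bound. Hence there are a neighbourhood $V$ of $-e_N$ and small $\theta,c_1>0$ such that, for $z\in V$,

$$\int_a^s\delta(t,z)\,dt\ge0\quad(a\le s\le b),\qquad\delta(t,z)\le-c_1\quad(b-2\theta\le t\le b).\tag{18}$$

*Step 2. A notched ridge.* On $[-\frac12,\frac12]^2$ consider
$$\min\Big\{-|y_1|,\ \tfrac12(y_2^2-y_1^2)-\tfrac1{32}\Big\}.$$
This function equals $-|y_1|$ near the boundary of the square. Extend it periodically in $y_2$, and by $-|y_1|$ for $|y_1|>\frac12$.

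Its creases are concave. Its distributional Hessian is therefore $S$ times a characteristic function, minus a positive semidefinite measure. Mollifying at a small scale with an even kernel, we get a smooth Lipschitz function $\psi_0$, periodic in $y_2$, such that:

– $\psi_0=-|y_1|$ for $|y_1|\ge1$;

– $D^2\psi_0\le\vartheta_0S$ as quadratic forms, where $0\le\vartheta_0\le\mathbf 1_{\{|y_1|\le1\}}$;

– $D^2\psi_0=S$ on the discs of some radius $r>0$ centred at the points $(0,j)$, $j\in\mathbb Z$.

With $\eta_k=2^{-k}$ and $\varepsilon_k=2^{-k^2}$, set
$$\psi(x)=\sum_{k\ge k_0}\eta_k\varepsilon_k\,\psi_0\Big(\frac{x_1-2^{-k}}{\varepsilon_k},\frac{x_2}{\varepsilon_k}\Big).$$
For large $k_0$, the Hessians of the terms have disjoint supports. The series converges locally in $C^1$ and in $W^{2,1}$, and its local $C^1$ norm tends to $0$ as $k_0\to\infty$. Moreover $D^2\psi\le\vartheta S$ for a locally integrable $\vartheta\ge0$.

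In the present coordinates the ball is an ellipsoid. Place the origin at its boundary point with normal $-e_N$, and write $x=(x',x_N)$. Choose a smooth defining function $\rho_0$, negative inside, such that on a small ball $B_{2r_0}$ it has the form $\phi_0(x')-x_N$ and its gradient stays in a compact subset of the interior of $V$.

Let $\zeta\in C_c^\infty(B_{2r_0};[0,1])$ equal $1$ on $B_{r_0}$. For large $k_0$, we take
$$\rho=\rho_0+\zeta\psi,\qquad\Omega=\{\rho<0\}.$$

*Step 3. Verification of (11).* Let $\xi_t=\zeta_1\nabla\Phi_t(\nabla\rho)$, where $0\le\zeta_1\le1$ is a smooth cutoff equal to $1$ near $\partial\Omega$ and supported in $\{\nabla\rho\ne0\}$. The field $\xi_t$ is continuous, belongs to $W^{1,1}$ and takes values in $W_t$. On $\partial\Omega$ it satisfies $\xi_t\cdot\nu=\Phi_t(\nu)$. Therefore
$$P_t(U)-P_t(\emptyset)\ge-\int_U\operatorname{div}\xi_t\,dx .$$

Since $D^2\Phi_t\ge0$, we have
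$$\operatorname{div}\xi_t\le C-\zeta_1\zeta\,\vartheta\,\delta(t,\nabla\rho).$$
By (18), $\int_a^s\operatorname{div}\xi_t\,dt\le\lambda_0:=C(b-a)$ for all $s\in[a,b]$ and a.e. $x$. Taking $U=\{u>t\}$ and using Fubini's theorem, we obtain (11) with $E=\emptyset$.

*Step 4. Verification of (12).* In $B_{r_0}$, the domain is $\{x_N>\phi(x')\}$ with $\phi=\phi_0+\psi$. For large $k$, select disjoint balls $B_{r\varepsilon_k}(x_i')\subset\{|x'|<r_0/4\}$ on which $D^2\psi=(\eta_k/\varepsilon_k)S$, their number being comparable to $\varepsilon_k^{2-N}$. On these balls, for $b-2\theta\le t\le b$, (18) gives
$$H_t:=D^2\Phi_t(\nabla\phi,-1):D^2\phi\ge\frac{c_1\eta_k}{2\varepsilon_k}.$$

Fix a nonzero $\chi\in C_c^\infty(B_r)$ with $\chi\ge0$, and put
$$g_k=\kappa\,\eta_k\varepsilon_k\sum_i\chi\Big(\frac{x'-x_i'}{\varepsilon_k}\Big),\qquad D_k=\{\phi<x_N<\phi+g_k\}.$$
For a small $\kappa>0$ independent of $k$, Taylor's formula and an integration by parts yield
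$$\begin{aligned}P_t(\emptyset)-P_t(D_k)&=\int\big[\Phi_t(\nabla\phi,-1)-\Phi_t(\nabla\phi+\nabla g_k,-1)\big]dx'\\&\ge\int g_kH_t\,dx'-C\int|\nabla g_k|^2dx'\ \ge\ c\,\eta_k^2\varepsilon_k .\end{aligned}$$
On the other hand, $|D_k|\le C\eta_k\varepsilon_k^2$.

Let $\lambda\ge L+\lambda_0$, and let $R_k=c'\eta_k/\varepsilon_k$ with $c'$ small. For large $k$, Proposition 3.1 gives
$$\mathcal E_{R_k}(\sigma;\Omega)\ge c''\eta_k^3/R_k=R_k^{-1-o(1)}.$$
By (5), this excludes calibrations in $L^q$ for every $q>2$. □

### 3.3. Smooth data: an interior singularity

So far the obstruction has been located at the boundary. In the last example it lies over the vertex of the Simons cone. The proof adapts the sub-calibration of De Philippis and Paolini [7]. We replace their exponent $4$ by $7/2$, which leaves room to vary the norm.

**Theorem 3.4.** *On $\mathbb R^8=\mathbb R^4\times\mathbb R^4$, let*
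$$f(t,z)=\Phi_t(z)=\big(e^{\sin t}|z'|^2+e^{-\sin t}|z''|^2\big)^{1/2}.$$
*There are a bounded $C^\infty$ domain $\Omega\supset B_1$, a datum $u_0\in C^\infty(\partial\Omega)$ and $b>0$ such that no calibration belongs to $L^8(B_\varepsilon\times(-b,b))$ for any $\varepsilon\in(0,1)$.*

**Proof.** *Step 1. The fields.* Put $r_1=|x'|$, $r_2=|x''|$, $w=r_1^{7/2}-r_2^{7/2}$ and $\xi_t=\nabla\Phi_t(\nabla w)$. The field $\xi_t$ takes values in $W_t$, is zero-homogeneous, and is $C^1$ away from $0$. With $A=e^{\sin t}$, direct differentiation gives
$$\operatorname{div}\xi_t=\frac{3\big(A^2r_1^{13/2}-A^{-2}r_2^{13/2}\big)-\frac{11}2(r_1r_2)^{3/2}\big(r_1^{7/2}-r_2^{7/2}\big)}{\big(Ar_1^5+A^{-1}r_2^5\big)^{3/2}} .$$
For $r_1=\varrho e^{2\mu}$ and $r_2=\varrho e^{-2\mu}$, this equals $d(t,\mu)/\varrho$, where
$$d(t,\mu)=\frac{6\sinh(2\sin t+13\mu)-11\sinh7\mu}{\big(2\cosh(\sin t+10\mu)\big)^{3/2}}=-d(-t,-\mu).$$

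Let $\mu\ge0$. By convexity, $6\sinh(77\mu/6)\ge11\sinh7\mu$. Hence $d(t,\mu)\ge0$ if $t\ge0$, and also if $\mu\ge12|t|$.

The smooth function $d(t,\mu)+d(-t,\mu)$ vanishes for $\mu=0$. Its $\mu$-derivative at $(0,0)$ is positive, because $78>77$. For small $b$ it is therefore nonnegative on $[0,b]\times[0,12b]$, and so on $[0,b]\times[0,\infty)$. It follows that, for all $s\in[-b,b]$,

$$\int_s^b\operatorname{div}\xi_t\,dt\ge0\ \text{ in }\{w>0\},\qquad\int_{-b}^s\operatorname{div}\xi_t\,dt\le0\ \text{ in }\{w<0\}.\tag{19}$$

*Step 2. The domain and the datum.* In the quadrant of the $(r_1,r_2)$-plane, take a smooth simple curve avoiding the open unit disc and made of three consecutive parts:

– an arc in $\{r_1>r_2\}$, starting from $(1,0)$ along the unit circle;

– the diagonal segment from $(2,2)$ to $(3,3)$;

– an arc in $\{r_1<r_2\}$, ending at $(0,6)$ along the circle of radius $6$.

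This curve generates the boundary of a smooth domain $\Omega\supset B_1$. Along the middle part, $\Omega$ lies on the side $\{w<0\}$, so $\nu=\nabla w/|\nabla w|$ there.

Set $a=-b$. Let $u_0$ be smooth with values in $[a,b]$, equal to $b$ on the first part and to $a$ on the third. Let $E=\Omega\cap\{w>0\}$.

For $a<t<b$ and every $U$ of finite perimeter,
$$P_t(U)\ge\int_\Omega\xi_t\cdot D\mathbf 1_U+\int_{\partial\Omega}(\mathbf 1_{\Gamma_t}-\mathbf 1_U)\,\xi_t\cdot\nu=\int_{\Gamma_t}\xi_t\cdot\nu-\int_U\operatorname{div}\xi_t .$$
Equality holds for $U=E$. Indeed, $D\mathbf 1_E$ is directed along $\nabla w$, while $\mathbf 1_{\Gamma_t}-\mathbf 1_E$ is nonnegative on the middle part of $\partial\Omega$ and zero on the rest. Hence
$$P_t(U)-P_t(E)\ge\int_\Omega(\mathbf 1_E-\mathbf 1_U)\operatorname{div}\xi_t\,dx .$$
With $U=\{u>t\}$, Fubini's theorem and (19) give (11) with $\lambda_0=0$.

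*Step 3. Blow-up at the vertex.* For $b/2\le t\le b$, we have $d(t,0)\ge c>0$. Let $\chi\ge0$ be a nonzero smooth function on the cone $\{w=0\}$, compactly supported in $B_1\setminus\{0\}$. Let $D$ be the region swept by the normal displacement $\kappa\chi$ into $\{w<0\}$. Uniformly for these $t$, the first variation formula gives
$$P_t(E)-P_t(E\cup D)=\kappa\int_{\{w=0\}}\chi\operatorname{div}\xi_t+O(\kappa^2)\ge\gamma>0$$
for a small fixed $\kappa$.

By scaling, for $0<\varepsilon<1$ the set $\varepsilon D$ satisfies (12) with $\theta=b/4$ and gain $\gamma\varepsilon^7$. Its volume is $\varepsilon^8|D|$. Taking $\varepsilon=c'/R$ with $c'$ small, Proposition 3.1 yields
$$\mathcal E_R(\sigma;B_{c'/R})\ge c''R^{-7}$$
for all large $R$. The conclusion follows from (5). □

**Remark 4.** We do not claim that the exponents $2$ and $8$ in Theorems 3.3 and 3.4 are optimal. Our results also leave open whether an $L^1$ calibration always exists under (2)–(3), and whether bounded calibrations can fail to exist for constant data in the plane.
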